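\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\dv}{div}
\newcommand{\cL}{\mathcal{L}}

\title{\bf A short proof of a primal dual variational principle
for a non-linear model of plates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of Botelho's primal dual variational principle
for the non-linear Kirchhoff--Love plate.

We first expand three squares and obtain an exact formula for the difference
between the primal and dual functionals. The formula gives both weak duality
and the case of equality, and hence the underlying duality principle. The
primal dual principle then follows by a substitution. No duality theorem is
invoked, and no dual functional is differentiated.
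\end{abstract}

\section{Introduction}

We give a simpler proof of the main result of Botelho
\cite[Theorem 3.1]{Bo19}, including the duality principle
\cite[Theorem 2.1]{Bo19} on which it rests. Both concern a critical point of
the non-convex energy of a clamped plate. Under a condition on the membrane
stress, they assert that this point is a global minimizer, and that its energy
is the maximum of a dual functional and of a primal dual functional. The two
theorems keep their numbers here, and both are read off from the single
identity \eqref{id}. The finite dimensional multi-duality principle of
\cite[Section 4]{Bo19} is a separate statement, which we do not discuss.

Let us recall the model. The middle surface of the plate is a bounded
Lipschitz domain $\Omega\subset\mathbb{R}^2$. Greek indices take the values
$1,2$ and are summed when repeated. Derivatives are distributional, and
$\langle\cdot,\cdot\rangle$ denotes the integral over $\Omega$ of the pointwise
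scalar product, or the duality pairing that extends it. The displacements are
\[
u=(u_\alpha,w)\in U=U_1\times U_2,\qquad
U_1=W_0^{1,2}(\Omega;\mathbb{R}^2),\quad U_2=W_0^{2,2}(\Omega),
\]
and the membrane strain is
\[
\gamma_{\alpha\beta}(u)=\tfrac12(u_{\alpha,\beta}+u_{\beta,\alpha})
+\tfrac12 w_{,\alpha}w_{,\beta}.
\]
The membrane and bending tensors $H=\{H_{\alpha\beta\lambda\mu}\}$ and
$\{h_{\alpha\beta\lambda\mu}\}$ are symmetric positive definite linear maps on
the symmetric $2\times2$ matrices. Write
$\cL w=(h_{\alpha\beta\lambda\mu}w_{,\lambda\mu})_{,\alpha\beta}$ for the
bending operator. Given loads $P,P_1,P_2\in L^2(\Omega)$, the energy is
\[
J(u)=\tfrac12\langle H\gamma(u),\gamma(u)\rangle+\tfrac12\langle\cL w,w\rangle
-\langle P,w\rangle-\langle P_\alpha,u_\alpha\rangle .
\]
For $u_0=((u_0)_\alpha,w_0)\in U$ and $N_0=H\gamma(u_0)$, the condition
$\delta J(u_0)=\mathbf{0}$ is the pair of equilibrium equations
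\begin{equation}\label{EL}
(N_0)_{\alpha\beta,\beta}+P_\alpha=0,\qquad
\cL w_0-\dv(N_0\nabla w_0)=P .
\end{equation}

The dual variables will belong to the spaces
\[
Y_1^*=L^2(\Omega;\mathbb{R}^{2\times2}_{\rm sym}),\qquad
Y_2^*=L^2(\Omega;\mathbb{R}^2)\subset Z=L^{4/3}(\Omega;\mathbb{R}^2).
\]
We use two standard facts. First, $\nabla:U_2\to L^4$ is bounded, by the
Sobolev inequality \cite{AF}. Hence $\dv$ is bounded from $Z$ to the dual
space $U_2'$, and $N\nabla w\in Z$ whenever $N\in Y_1^*$ and $w\in U_2$.
Second, $\cL:U_2\to U_2'$ is a symmetric positive isomorphism, by the Riesz
representation theorem. Hence
\[
\|g\|_*^2=\langle g,\cL^{-1}g\rangle
\]
defines an equivalent norm on $U_2'$.

\begin{remark}
Complementary energy principles for this model were obtained by Telega
\cite{Te} and Gao \cite{Ga}, and the idea of deducing global minimality from
the sign of a quadratic gap function is due to Gao and Strang \cite{GS}.
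Botelho \cite{Bo10,Bo19} treated membrane stresses that are not positive
definite. The theorems below, their functionals, and the substitutions
$z^*=K\nabla w$ and $Q=\nabla v$ all come from \cite{Bo19}, where the argument
starts from Toland's duality theorem \cite{To}. That argument is the only
earlier proof of these theorems known to us. Related principles are proved in
\cite{Bo19b,Bo21}, again through stationarity conditions and Legendre
transforms.

Writing a duality gap as a sum of Fenchel--Young remainders is a classical
device for convex problems. It goes back to Prager and Synge \cite{PS}; see
\cite{BK} for a recent account. An exact expansion of the energy also gives
global minimality for a different plate model in \cite{AYZ}. What we add is
the observation that, for the functionals of \cite{Bo19}, one such identity
with terms of both signs carries the whole proof.
\end{remark}

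\section{The duality principle}

Fix $\varepsilon>0$. For $N\in Y_1^*$ we always write $K=\varepsilon I-N$.
When $K$ is positive definite almost everywhere, define for $z^*\in Z$ and
$Q\in Y_2^*$
\begin{align*}
F_N^*(z^*)&=\tfrac12\int_\Omega K^{-1}z^*\cdot z^*\,dx\ \in[0,+\infty],\\
G_2^*(z^*,Q)&=\tfrac12\|\dv(z^*+Q)-P\|_*^2,\\
G_1^*(Q,N)&=\tfrac1{2\varepsilon}\langle Q,Q\rangle
+\tfrac12\langle H^{-1}N,N\rangle,
\end{align*}
and
\begin{align*}
J^*(z^*,Q,N)&=F_N^*(z^*)-G_2^*(z^*,Q)-G_1^*(Q,N),\\
\tilde J^*(Q,N)&=\inf_{z^*\in Y_2^*}J^*(z^*,Q,N),\\
\hat J^*(N,z^*)&=F_N^*(z^*)-\tfrac12\|\dv z^*\|_*^2 .
\end{align*}
The set of admissible stresses is $A^*=B^*\cap C^*$, where
\begin{align*}
B^*&=\{N\in Y_1^*:\ K>0\text{ a.e. and }\hat J^*(N,z^*)>0
\text{ for all }z^*\in Y_2^*\setminus\{\mathbf{0}\}\},\\
C^*&=\{N\in Y_1^*:\ N_{\alpha\beta,\beta}+P_\alpha=0\text{ in }\Omega\}.
\end{align*}

\begin{thm}[Botelho]\label{T1}
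Let $u_0\in U$ satisfy $\delta J(u_0)=\mathbf{0}$ and
$N_0=H\gamma(u_0)\in B^*$. Put
\[
z_0^*=(\varepsilon I-N_0)\nabla w_0,\qquad Q_0=-\varepsilon\nabla w_0 .
\]
Then $N_0\in A^*$ and
\[
J(u_0)=\inf_{u\in U}J(u)=\sup_{(Q,N)\in Y_2^*\times A^*}\tilde J^*(Q,N)
=\tilde J^*(Q_0,N_0)=J^*(z_0^*,Q_0,N_0).
\]
\end{thm}

\begin{proof}
Let $u\in U$, $z^*\in Z$, $Q\in Y_2^*$ and $N\in A^*$. We have
\begin{equation}\label{ext}
\tilde J^*(Q,N)\le J^*(z^*,Q,N),\qquad \hat J^*(N,z^*)\ge0 .
\end{equation}
Indeed, both inequalities hold by definition for the truncations
$z^*\mathbf{1}_{\{|z^*|\le n\}}\in Y_2^*$. They pass to the limit, by monotone
convergence in $F_N^*$ and by continuity on $Z$ of the other terms.

Since $N$ is symmetric and lies in $C^*$, we have
$\langle N,\gamma(u)\rangle=\langle P_\alpha,u_\alpha\rangle
+\frac12\langle N\nabla w,\nabla w\rangle$. Put
\[
E=G_1^*\bigl(Q+\varepsilon\nabla w,\,N-H\gamma(u)\bigr)\ge0,
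\]
which does not depend on $z^*$, and expand three squares:
\begin{align*}
F_N^*(z^*-K\nabla w)
&=F_N^*(z^*)-\langle z^*,\nabla w\rangle
+\tfrac12\langle K\nabla w,\nabla w\rangle,\\
\tfrac12\|\cL w+\dv(z^*+Q)-P\|_*^2
&=G_2^*(z^*,Q)-\langle z^*+Q,\nabla w\rangle\\
&\qquad+\tfrac12\langle\cL w,w\rangle-\langle P,w\rangle,\\
E&=G_1^*(Q,N)+\langle Q,\nabla w\rangle
+\tfrac12\langle K\nabla w,\nabla w\rangle\\
&\qquad+\tfrac12\langle H\gamma(u),\gamma(u)\rangle
-\langle P_\alpha,u_\alpha\rangle .
\end{align*}
Every term is finite, except possibly the two values of $F_N^*$. Subtracting
the last two equations from the first gives, in $(-\infty,+\infty]$,
\begin{equation}\label{id}
\boxed{\;\begin{aligned}
J^*(z^*,Q,N)=J(u)-E&+F_N^*(z^*-K\nabla w)\\
&-\tfrac12\|\cL w+\dv(z^*+Q)-P\|_*^2 .
\end{aligned}\;}
\end{equation}

Taking $z^*=K\nabla w$ in \eqref{ext} and \eqref{id}, we get weak duality:
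\begin{equation}\label{weak}
\tilde J^*(Q,N)\le J(u)-E\le J(u).
\end{equation}
Suppose in addition that
\begin{equation}\label{bal}
\cL w+\dv(K\nabla w+Q)=P .
\end{equation}
Then the last two terms of \eqref{id} are exactly $\hat J^*(N,z^*-K\nabla w)$,
which is non-negative by \eqref{ext} and vanishes at $z^*=K\nabla w$. So
\eqref{bal} implies
\begin{equation}\label{eq}
\tilde J^*(Q,N)=J^*(K\nabla w,Q,N)=J(u)-E .
\end{equation}

Now take $(u,Q,N)=(u_0,Q_0,N_0)$. The first equation in \eqref{EL} gives
$N_0\in C^*$, hence $N_0\in A^*$. The second is \eqref{bal}, because
$z_0^*+Q_0=-N_0\nabla w_0$. Also $E=G_1^*(\mathbf{0},\mathbf{0})=0$. Thus
\eqref{eq} reads
\[
\tilde J^*(Q_0,N_0)=J^*(z_0^*,Q_0,N_0)=J(u_0).
\]
By \eqref{weak}, this number is both the minimum of $J$ and the maximum of
$\tilde J^*$.
\end{proof}

\begin{remark}
The following comments match our statement with that of \cite{Bo19}. None of
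them is used in the proofs.
\begin{enumerate}
\item The functionals $F_N^*$, $G_2^*$ and $G_1^*(Q,N)$ are the explicit
expressions stated in \cite{Bo19} for $F^*$, $G_2^*$ and $\tilde G_1^*(-Q,N)$;
for the last one, note that $N+K=\varepsilon I$. The symmetry of the stresses
is implicit there.

\item Our $\hat J^*$ is also the explicit expression of \cite{Bo19}. It is
abbreviated there as $F^*(z^*)-G_2^*(z^*,\mathbf{0})$, where the load $P$ has
to be omitted. Keeping a load $P\ne0$ would make $B^*$ empty, as one sees by
letting $z^*\to\mathbf{0}$ along a line on which $F^*$ is finite.

\item The proof needs only $z_0^*\in Z$. The stronger property
$z_0^*\in Y_2^*$, which is tacit in \cite{Bo19}, follows from a known
regularity result \cite{HMW}: on a bounded Lipschitz domain there is $p>2$ such
that $\xi\mapsto-\dv(H\,\mathrm{sym}\nabla\xi)$ is an isomorphism from
$W_0^{1,p}$ onto $W^{-1,p}$. Since $\nabla w_0\in L^q$ for every $q<\infty$
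and $L^2\subset W^{-1,p}$ in the plane, the first equation in \eqref{EL} gives
$(u_0)_\alpha\in W_0^{1,p}$. Hence $N_0\in L^p$ and $z_0^*\in L^2$.
\end{enumerate}
\end{remark}

\section{The primal dual formulation}

We turn to the main theorem. For $(w,N)\in U_2\times A^*$ consider the residual
\[
R=R(w,N)=\cL w-\dv\bigl((N-\varepsilon I)\nabla w\bigr)-P .
\]
If $-\nabla^2v=R$ has a solution $v\in W_0^{1,2}(\Omega)$, that solution is
unique and is denoted by $(-\nabla^2)^{-1}R$. In this case define
\begin{align*}
J_3(w,N)={}&-\tfrac12\langle\cL w,w\rangle
-\tfrac12\langle(N-\varepsilon I)\nabla w,\nabla w\rangle\\
&-\tfrac1{2\varepsilon}\langle R,(-\nabla^2)^{-1}R\rangle
-\tfrac12\langle H^{-1}N,N\rangle .
\end{align*}
Otherwise put $J_3(w,N)=-\infty$.

\begin{thm}[Botelho]\label{T2}
Let $u_0$, $N_0$, $z_0^*$ and $Q_0$ be as in Theorem \ref{T1}, and let
$\hat Y_2^*=\{\nabla v: v\in W_0^{2,2}(\Omega)\}$. Then
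\begin{align*}
J(u_0)&=\inf_{u\in U}J(u)
=\sup_{(Q,N)\in\hat Y_2^*\times A^*}\tilde J^*(Q,N)\\
&=\tilde J^*(Q_0,N_0)=J^*(z_0^*,Q_0,N_0)\\
&=J_3(w_0,N_0)=\sup_{(w,N)\in U_2\times A^*}J_3(w,N).
\end{align*}
\end{thm}

\begin{proof}
The first two lines follow from Theorem \ref{T1}, because
$Q_0\in\hat Y_2^*\subset Y_2^*$.

Let $J_3(w,N)>-\infty$, and put $v=(-\nabla^2)^{-1}R$ and $Q=\nabla v$. Then
$-\dv Q=R$, which is \eqref{bal}. Consequently
\begin{gather*}
G_2^*(K\nabla w,Q)=\tfrac12\|\cL w\|_*^2=\tfrac12\langle\cL w,w\rangle,\\
F_N^*(K\nabla w)=\tfrac12\langle K\nabla w,\nabla w\rangle,\qquad
\langle Q,Q\rangle=\langle R,v\rangle .
\end{gather*}
Comparing term by term, and then using \eqref{eq} and \eqref{weak}, we get
\[
J_3(w,N)=J^*(K\nabla w,Q,N)=\tilde J^*(Q,N)\le J(u_0).
\]
By \eqref{EL}, $R(w_0,N_0)=\varepsilon\nabla^2w_0$. For this pair, therefore,
$v=-\varepsilon w_0$ and $Q=Q_0$, so that
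$J_3(w_0,N_0)=\tilde J^*(Q_0,N_0)=J(u_0)$.
\end{proof}

\begin{remark}
In \cite{Bo19} the inverse Laplacian is required to take its value in
$W_0^{2,2}(\Omega)$. This restricts $J_3$ to a smaller set of pairs. That set
still contains the maximizer $(w_0,N_0)$, for which $v=-\varepsilon w_0$, so
the theorem holds with that convention too. For the same reason, both theorems
hold if $K$ is required to be uniformly positive definite in the definition of
$B^*$. In the other direction, the proofs use only $\hat J^*\ge0$, so the
strict inequality for $\hat J^*$ in that definition can be relaxed.
\end{remark}

\begin{remark}
The term $E$ in \eqref{weak} gives two further facts. First, the choice
$(Q,N)=(Q_0,N_0)$ yields
\[
J(u)-J(u_0)\ge\tfrac\varepsilon2\|\nabla(w-w_0)\|_{L^2}^2
+\tfrac12\bigl\langle H(\gamma(u)-\gamma(u_0)),\gamma(u)-\gamma(u_0)\bigr\rangle .
\]
With Korn's inequality, this shows that $u_0$ is the only global minimizer.

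Second, the hypothesis on $u_0$ is necessary for the primal and dual problems
to attain a common value. Indeed, suppose that $J(u)=\tilde J^*(Q,N)$ for some
$(u,Q,N)\in U\times Y_2^*\times A^*$. By \eqref{weak}, $u$ minimizes $J$ and
$E=0$. Hence $\delta J(u)=\mathbf{0}$ and $H\gamma(u)=N\in B^*$.
\end{remark}

\section{Conclusion}

Both principles follow from the identity \eqref{id}. In \cite{Bo19}, weak
duality comes from Toland's theorem and a chain of inequalities. Equality is
then obtained separately, by checking that a Lagrangian is stationary in each
of its four variables and by evaluating three conjugate functionals. The
passage to $J_3$ uses the Euler equation of the inner infimum, whose attainment
is asserted for every $(Q,N)\in\hat Y_2^*\times A^*$, and a further
stationarity computation.

Here the inequality and its case of equality come from the same formula, and
the only variation computed is that of $J$. Since $Q$ is constructed from
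$(w,N)$, the inner minimizer is the explicit field $K\nabla w$, and no
question of attainment arises.

\end{document}
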